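\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wt}{\widetilde}
\newcommand{\mb}{\boldsymbol}

\title{A short proof of the Tracy--Widom limit for Kendall's tau}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Bao's edge universality theorem for the Kendall rank correlation matrix, with polynomial error terms and under the original assumptions. We show that each leading eigenvalue agrees, below the Tracy--Widom scale, with the corresponding eigenvalue of a scaled and shifted sample covariance matrix built from the same data. The main step is a second moment computation. The only inputs from random matrix theory are standard results for data matrices with i.i.d.\ entries.
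\end{abstract}

\maketitle

\section{Introduction}

Consider a random vector $\mb w=(w_1,\ldots,w_p)'$ whose components are independent and have continuous distribution functions $F_1,\ldots,F_p$. Nothing else is assumed about these distributions. Let $W=(w_{ai})$ be the $p\times n$ matrix whose columns are $n$ independent copies of $\mb w$. Throughout the paper we work in the regime
\begin{equation}\label{dim}
p=p(n),\qquad c_n:=\frac pn\to c\in(0,\infty)\qquad\text{as }n\to\infty .
\end{equation}

\subsection{Kendall rank correlation matrix}
Put $M:=n(n-1)/2$. The Kendall rank correlation matrix $K$ is the $p\times p$ matrix that records Kendall's tau for every pair of rows of $W$:
\begin{equation}\label{defK}
K_{ab}:=\frac1M\sum_{i<j}\sign(w_{ai}-w_{aj})\sign(w_{bi}-w_{bj}).
\end{equation}
It is a matrix-valued U-statistic of the columns of $W$. It is also the Gram matrix of $p$ independent vectors in $\mathbb R^M$, each of which has strongly dependent coordinates.

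\subsection{Motivation}
Johnstone \cite{Johnstone} proved the Tracy--Widom law for the largest eigenvalue of a real Wishart matrix. The same limit holds for sample covariance matrices with general i.i.d.\ entries \cite{PY,DY} and for Pearson correlation matrices \cite{BPZ,PY1}, under moment conditions. The law of $K$ does not depend on $F_1,\ldots,F_p$, so its largest eigenvalue gives a test of independence that needs no such condition. The global spectral distribution of $K$ was found by Bandeira, Lodhia and Rigollet \cite{BLR}, and its linear spectral statistics were studied in \cite{LWL}. The Tracy--Widom law for $K$ is due to Bao \cite{Bao}.

Bao's proof follows the scheme of \cite{EYY,PY}. It uses nested martingale decompositions to obtain large deviation bounds for quadratic forms in $\mathbb R^M$, and deduces strong local laws for $K$ and for two interpolating families. It then performs two Green function comparisons, which reduce the problem to a covariance matrix with i.i.d.\ entries. To our knowledge, no other proof has appeared. Edge universality was recently established for covariance matrices of independent vectors with concentrated quadratic forms \cite{CL,MFM,MYZ}, a class that includes the Pearson and Spearman matrices \cite[Example 1.4]{MFM}. Those theorems require the dimension of the vectors to be comparable to their number, whereas here $M$ is of order $p^2$.

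Our aim is to reach the same i.i.d.\ model by a direct perturbation argument. It needs no large deviation bound for the Kendall kernel, no new local law and no interpolation.

\subsection{Global behavior of the spectrum}
We write $\lambda_1(A)\geq\lambda_2(A)\geq\cdots$ for the eigenvalues of a symmetric matrix $A$. By \cite{BLR}, the empirical spectral distribution of $K$ converges in probability to the image of the Marchenko--Pastur law with parameter $c$ under $x\mapsto\frac23x+\frac13$. We will not use this result, but it explains the notation
\begin{equation*}
d_\pm:=(1\pm\sqrt{c_n})^2,\qquad \lambda_+:=\frac23d_++\frac13 .
\end{equation*}
The sample covariance matrix behind this limit is
\begin{equation}\label{defS}
S:=YY',\qquad Y:=\sqrt{\frac3n}\,X,\qquad X=(x_{ai}),\qquad x_{ai}:=2F_a(w_{ai})-1 .
\end{equation}
The $x_{ai}$ are i.i.d.\ and uniform on $[-1,1]$, so the entries of $Y$ have mean $0$ and variance $1/n$.

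\subsection{Main results}
Let $Q:=\frac1n\mathcal X\mathcal X'$, where the $p\times n$ matrix $\mathcal X$ has independent standard Gaussian entries. The next two statements are Theorem 1.2 and Corollary 1.4 of \cite{Bao}.

\begin{thm}[Edge universality]\label{thm.main}
Under \eqref{dim}, there are constants $\varepsilon,\delta>0$ such that, for every $s\in\mathbb R$ and all sufficiently large $n$,
\begin{align*}
\P\Big(\frac32n^{\frac23}(\lambda_1(K)-\lambda_+)\leq s-n^{-\varepsilon}\Big)-n^{-\delta}
&\leq\P\Big(n^{\frac23}(\lambda_1(Q)-d_+)\leq s\Big)\\
&\leq\P\Big(\frac32n^{\frac23}(\lambda_1(K)-\lambda_+)\leq s+n^{-\varepsilon}\Big)+n^{-\delta}.
\end{align*}
\end{thm}

\begin{cor}[Tracy--Widom law]\label{cor.TW}
Under \eqref{dim}, the variable $\frac32n^{2/3}c_n^{1/6}d_+^{-2/3}(\lambda_1(K)-\lambda_+)$ converges in distribution to the Tracy--Widom law $\mathrm{TW}_1$.
\end{cor}

We derive both from the following theorem, which compares the eigenvalues themselves and not only their distributions.

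\begin{thm}[Coupling of the leading eigenvalues]\label{thm.coupling}
Assume \eqref{dim}. Fix an integer $k\geq1$ and $\varepsilon,\delta>0$ with $\varepsilon+\delta<\frac1{12}$. Then, for all sufficiently large $n$,
\begin{equation*}
\P\Big(\Big|\lambda_k(K)-\frac23\lambda_k(S)-\frac13\Big|>n^{-\frac23-\varepsilon}\Big)\leq n^{-\delta}.
\end{equation*}
\end{thm}

\begin{rem}
Since $k$ is arbitrary, any fixed number of leading eigenvalues of $K$ have the same joint limit as those of $\frac23S+\frac13I_p$. This is the extension mentioned in \cite[Remark 1.3]{Bao}.
\end{rem}

\subsection{Proof strategy}
As in \cite{BLR,Bao}, we start from the Hoeffding decomposition \cite{Hoeffding}. Up to a rank-one term and a factor $1+O(1/n)$, it gives $K=\frac13I_p+\frac23S+R$. The remainder $R$ cannot be discarded by Weyl's inequality, because its diagonal entries are already of order $n^{-1/2}\gg n^{-2/3}$. We show instead that $R$ is small relative to the distance from the edge. With probability close to one,
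\begin{equation}\label{form}
-\theta L\leq R\leq\theta L,\qquad L:=|S-d_+|+n^{-\frac23},
\end{equation}
in the sense of quadratic forms, where $\theta$ is a negative power of $n$. Theorem \ref{thm.coupling} then follows from the min-max principle.

To prove \eqref{form}, we estimate $\E\Tr RAR\wt A$, where $A$ and $\wt A$ are smoothed spectral projections of $S$ near $d_+$. The difficulty is that $R$ and $S$ are functions of the same variables. Two facts resolve it. First, each off-diagonal entry of $R$ is an average of copies of a kernel in four variables, and this kernel is orthogonal to \emph{all polynomials of degree at most three}. Second, each derivative of an entry of $A$ with respect to an entry of $X$ gains a factor $n^{-1/2}$. The trace is $M^{-2}\asymp n^{-4}$ times a sum over eight indices. In a term with $v\geq4$ distinct indices, orthogonality gives $2(v-4)$ derivatives and hence a factor $n^{4-v}$. This exactly offsets the $O(n^v)$ choices of the indices.

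Several ingredients are borrowed. Traces of the form $\Tr(\Im G)B(\Im G)B$, with $G$ a resolvent and $B$ deterministic, are used to bound eigenvector overlaps by Cipolloni, Erd\H os and Schr\"oder \cite{CES}. Relative perturbation bounds are classical; see Jirak and Wahl \cite{JW} for covariance operators. Trading vanishing moments for resolvent derivatives is the power counting of the moment matching method \cite{TV,EYY}, which we implement through the Bramble--Hilbert lemma \cite{BH}. What we add is the observation that the Kendall remainder has enough vanishing moments for these tools to give \eqref{form}.

\subsection{Notation and organization}
The letter $C$ denotes a constant independent of $n$, a prime denotes transposition, and $\|\cdot\|$ is the operator norm. We use the usual notation for stochastic domination: $Z\prec\psi$ means that $\P(|Z|>n^{\omega}\psi)\leq n^{-D}$ for all fixed $\omega,D>0$ and all $n\geq n_0(\omega,D)$. For deterministic $Z$, this says that $|Z|\leq n^\omega\psi$ for large $n$. All such bounds below are uniform in the matrix indices and spectral parameters. If $Z\prec\psi$ for a deterministic $\psi\geq n^{-C}$, and $|Z|\leq n^C$ surely, then $\E|Z|^2\prec\psi^2$.

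Section \ref{s.hoeffding} contains the elementary properties of $R$. Section \ref{s.local} states the results on $S$ that we quote and derives a bound on derivatives. The second moment estimate is proved in Section \ref{s.decoupling}, and \eqref{form} in Section \ref{s.approx}. Section \ref{s.edge} concludes the proofs of the main results. No result of \cite{Bao} is used.

\section{Hoeffding decomposition and orthogonality}\label{s.hoeffding}

In this section we define the remainder $R$, identify its vanishing moments, and bound its norm.

\subsection{Hoeffding decomposition}
Almost surely the $x_{ai}$ are distinct. Since each $F_a$ is nondecreasing, we may therefore replace $w$ by $x$ in \eqref{defK}. If $\xi_1,\xi_2$ are independent and uniform on $[-1,1]$, then
\begin{equation}\label{proj}
\E\big(\sign(\xi_1-\xi_2)\,\big|\,\xi_1\big)=\xi_1,\qquad
\E\big(\sign(\xi_1-\xi_2)\,\big|\,\xi_2\big)=-\xi_2 .
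\end{equation}
Thus the linear part of $\sign(\xi_1-\xi_2)$ is $\xi_1-\xi_2$.

A \emph{block} is a set $B=\{a,b\}\times\{i,j\}$ of cells of the $p\times n$ array, with $i\neq j$. It is a \emph{square} if $a\neq b$; otherwise it has two cells. The \emph{variables of} a set of cells are the entries of $X$ in those cells. Define the bounded kernel
\begin{equation*}
g_B:=\sign(x_{ai}-x_{aj})\sign(x_{bi}-x_{bj})-(x_{ai}-x_{aj})(x_{bi}-x_{bj})-\frac13\delta_{ab}
\end{equation*}
and the symmetric matrix $R$ with entries
\begin{equation}\label{defR}
R_{ab}:=\frac1M\sum_{i<j}g_{\{a,b\}\times\{i,j\}} .
\end{equation}
The identity $\sum_{i<j}(x_{ai}-x_{aj})(x_{bi}-x_{bj})=n\sum_ix_{ai}x_{bi}-\sum_ix_{ai}\sum_jx_{bj}$ gives
\begin{equation}\label{decomp}
K=\frac13I_p+\beta_n(S-\mb y\mb y')+R,\qquad \beta_n:=\frac{2n}{3(n-1)},\qquad \mb y:=\frac1{\sqrt n}Y\mb 1,
\end{equation}
where $\mb 1=(1,\ldots,1)'\in\mathbb R^n$.

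\subsection{Vanishing moments}

\begin{lem}\label{lem.kernel}
Let $B$ be a block.
\begin{enumerate}
\item[(i)] $\E g_Bq=0$ for every polynomial $q$ of degree less than $|B|$ in the variables of $B$.
\item[(ii)] If $B$ is a square, then $\E g_BZ=0$ for every bounded function $Z$ of $X$ that depends on at most two of the variables of $B$. The dependence on the other entries of $X$ is arbitrary.
\end{enumerate}
\end{lem}

\begin{proof}
If $|B|=2$, then $g_B=\frac23-(x_{ai}-x_{aj})^2$ almost surely. This is centered and invariant under $X\mapsto-X$, which gives (i).

Now let $B$ be a square. For a bounded function $\phi$ of two variables, set
\begin{equation*}
\sigma(\phi):=\E\sign(\xi_1-\xi_2)\phi(\xi_1,\xi_2),\qquad \tau(\phi):=\E(\xi_1-\xi_2)\phi(\xi_1,\xi_2).
\end{equation*}
By the independence of the two rows,
\begin{equation}\label{product}
\E\, g_B\,\phi(x_{ai},x_{aj})\,\psi(x_{bi},x_{bj})=\sigma(\phi)\sigma(\psi)-\tau(\phi)\tau(\psi).
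\end{equation}
By antisymmetry, $\sigma$ and $\tau$ both vanish on constants and on $\xi_1\xi_2$. By \eqref{proj}, they agree on functions of a single variable. Hence \eqref{product} is zero in each of the following cases:
\begin{itemize}
\item one of $\phi,\psi$ is constant;
\item each of $\phi,\psi$ is either a function of a single variable or the monomial $\xi_1\xi_2$.
\end{itemize}
These cases cover every monomial of total degree at most three, which proves (i). They also cover every product of two functions of one variable each. So $g_B$ has conditional mean zero given any two of its variables, which proves (ii).
\end{proof}

For a family of blocks, let $v$ denote the number of rows plus the number of columns that their union meets. In a sum over a bounded number of blocks, $O(n^v)$ terms have a given value of $v$.

\begin{lem}\label{lem.pair}
For any two blocks $B$ and $\wt B$, we have $\E g_Bg_{\wt B}q=0$ for every polynomial $q$ of degree less than $2(v-4)$ in the variables of $B\cup\wt B$.
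\end{lem}

\begin{proof}
Let $q$ be a monomial with $\E g_Bg_{\wt B}q\neq0$. We show that $\deg q\geq2(v-4)$. Let $r\in\{0,1,2\}$ be the number of squares among $B,\wt B$, and let $t:=|B\cap\wt B|\in\{0,1,2,4\}$. A square meets four lines (rows or columns), and any other block meets three.

If $t=4$, then $v=4$ and there is nothing to prove. If $t=0$, then $v\leq6+r$ and the expectation factorizes. Lemma \ref{lem.kernel}(i) gives $\deg q\geq|B|+|\wt B|=4+2r\geq2(v-4)$.

If $t\in\{1,2\}$, the blocks share $t+1$ lines, so $v=5+r-t$. When $B$ is a square, Lemma \ref{lem.kernel}(ii) with $Z=g_{\wt B}q$ shows that $q$ contains at least $3-t$ variables of $B\setminus\wt B$. The same holds with the blocks exchanged, so $\deg q\geq(3-t)r$. For $t=1$ this bound is $2r=2(v-4)$. For $t=2$ it is $r\geq2r-2=2(v-4)$.
\end{proof}

\subsection{A crude norm bound}

\begin{lem}\label{lem.norm}
We have $\E\|R\|\leq Cn^{-1/4}$.
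\end{lem}

\begin{proof}
Let $T$ be either the diagonal or the off-diagonal part of $R$. It suffices to show that $\E\Tr T^4\leq C/n$. By \eqref{defR}, $\E\Tr T^4$ is $M^{-4}$ times a sum of bounded terms
\begin{equation*}
\E\, g_{B_1}g_{B_2}g_{B_3}g_{B_4},\qquad B_l=\{a_l,a_{l+1}\}\times\{i_l,j_l\},\qquad a_5=a_1 .
\end{equation*}
As $M^4\asymp n^8$, we only need to check that $v\leq7$ in every nonzero term.

For the diagonal part, the four blocks lie in one row. The kernels are centered, so each block must share a column with another block. At most four columns are then used only once, and at most six are used in total. Thus $v\leq7$.

For the off-diagonal part, the blocks are squares. By Lemma \ref{lem.kernel}(ii), each has at least three cells covered by the other blocks. In particular, each column that is used meets at least two blocks, so there are at most four columns. Suppose that $v=8$. Then $a_1,\ldots,a_4$ are distinct, and every row and column that is used meets exactly two blocks. Three covered cells of $B_1$ have the form $(a,i),(a,j),(b,i)$. Choose $l\neq1$ with $(a,i)\in B_l$. No block other than $B_1$ and $B_l$ meets row $a$ or column $i$, so $B_l$ contains all three cells. Then $B_l$ and $B_1$ have the same pair of rows, which is impossible for distinct $a_1,\ldots,a_4$.
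\end{proof}

\section{Local law for $S$}\label{s.local}

In this section we state the three known results that we use, all of which concern the i.i.d.\ model \eqref{defS}. We then deduce a bound for smoothed spectral projections of $S$. For $\Im z>0$, define the linearized Green function
\begin{equation}\label{defG}
G(z):=\begin{pmatrix}-I_p&Y\\Y'&-zI_n\end{pmatrix}^{-1}
=\begin{pmatrix}z(S-z)^{-1}&(S-z)^{-1}Y\\Y'(S-z)^{-1}&(Y'Y-z)^{-1}\end{pmatrix}.
\end{equation}
Let $m=m(z)$ be the solution with $\Im m>0$ of the Marchenko--Pastur equation
\begin{equation}\label{MP}
zm^2+(z+1-c_n)m+1=0,
\end{equation}
and let $\Pi(z)$ be the diagonal matrix with blocks $-(1+m)^{-1}I_p$ and $mI_n$.

\begin{thm}[Known results for i.i.d.\ entries]\label{thm.known}
Under \eqref{dim}, the following hold.
\begin{enumerate}
\item[(i)] (Entrywise local law.) Uniformly in $z=d_++\ii\eta$ with $n^{-2/3}\leq\eta\leq1$,
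\begin{equation*}
\max_{\mu,\nu}|G_{\mu\nu}(z)-\Pi_{\mu\nu}(z)|\prec\sqrt{\frac{\Im m(z)}{n\eta}}+\frac1{n\eta}.
\end{equation*}
\item[(ii)] (Rigidity.) For each fixed $k$, $|\lambda_k(S)-d_+|\prec n^{-2/3}$.
\item[(iii)] (Edge universality.) Put $\chi_S:=n^{2/3}(\lambda_1(S)-d_+)$ and $\chi_Q:=n^{2/3}(\lambda_1(Q)-d_+)$. There are $\varepsilon_0,\delta_0>0$ such that, for every $s\in\mathbb R$ and all sufficiently large $n$,
\begin{equation*}
\P(\chi_S\leq s-n^{-\varepsilon_0})-n^{-\delta_0}\leq\P(\chi_Q\leq s)\leq\P(\chi_S\leq s+n^{-\varepsilon_0})+n^{-\delta_0}.
\end{equation*}
\end{enumerate}
\end{thm}

For (i), see \cite[Theorem 3.14]{KY} or \cite[Section 3.2]{DY}, with identity population covariance. Part (ii) is contained in \cite[Theorem 2.10]{BEKYY}. Part (iii) is \cite[Theorem 1.1]{PY}, which is also the last step of the proof in \cite{Bao}. A version that includes $c=1$ is in \cite[Section 3.2]{DY}; it also follows from \cite[Theorem 1.2]{SX}, applied to both $S$ and $Q$.

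For $n^{-2/3}\leq\eta\leq2$, define
\begin{equation}\label{defA}
A_\eta:=\begin{cases}\eta^2\big((S-d_+)^2+\eta^2\big)^{-1},&\eta\leq1,\\ I_p,&\eta>1.\end{cases}
\end{equation}
The entries of $A_\eta$ are smooth real functions of $X$. We write $\partial^\ell$ for any partial derivative of total order $\ell$ in the entries of $X$.

\begin{lem}\label{lem.derivative}
For each fixed $\ell\geq0$, we have $|\partial^\ell(A_\eta)_{ab}|\prec\eta^{3/2}n^{-\ell/2}$. The left side is also surely bounded by a fixed power of $n$.
\end{lem}

\begin{proof}
The case $\eta>1$ is trivial. Let $\eta\leq1$ and $z=d_++\ii\eta$. From \eqref{MP},
\begin{equation*}
2zm=c_n-1-z+\sqrt{(z-d_+)(z-d_-)},\qquad -\frac1{1+m}=\frac{zm+1-c_n}{c_n},
\end{equation*}
for a suitable branch of the square root. So $z^{-1}$ and the entries of $\Pi$ are bounded and have imaginary parts $O(\sqrt\eta)$. Since $(n\eta)^{-1}\leq\sqrt\eta$, Theorem \ref{thm.known}(i) yields
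\begin{equation}\label{entries}
|G_{\mu\nu}|\prec1,\qquad|\Im G_{\mu\nu}|\prec\sqrt\eta .
\end{equation}
By \eqref{defG},
\begin{equation*}
(A_\eta)_{ab}=\eta\Im(z^{-1}G_{ab}),\qquad
\frac{\partial G_{\mu\nu}}{\partial x_{ai}}=-\sqrt{\frac3n}\,\big(G_{\mu a}G_{p+i,\nu}+G_{\mu,p+i}G_{a\nu}\big).
\end{equation*}
Hence $\partial^\ell(A_\eta)_{ab}$ is $\eta(3/n)^{\ell/2}$ times a sum of boundedly many terms $\pm\Im(z^{-1}G_{\mu_0\nu_0}\cdots G_{\mu_\ell\nu_\ell})$. Each term is $\prec\sqrt\eta$, by \eqref{entries} and the inequality $|\Im(z_1z_2)|\leq|z_1||\Im z_2|+|z_2||\Im z_1|$. The sure bound follows from $\|G\|\leq C(1+\|Y\|)/\eta$ and $\|Y\|^2\leq3p$.
\end{proof}

\section{Decoupling}\label{s.decoupling}

This section contains the main estimate, which controls the dependence between $R$ and the spectral subspaces of $S$.

\begin{pro}\label{pro.second}
Uniformly in $\eta,\wt\eta\in[n^{-2/3},2]$, we have $\E\Tr RA_\eta RA_{\wt\eta}\prec(\eta\wt\eta)^{3/2}$.
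\end{pro}

We use the following form of the Bramble--Hilbert lemma.

\begin{lem}\label{lem.BH}
Let $J$ be a set of at most eight cells, and let $0\leq\ell\leq8$. Let $h$ be a bounded function of the variables of $J$ such that $\E hq=0$ for all polynomials $q$ of degree less than $\ell$ in these variables. Then, for every smooth real function $f$ of $X$,
\begin{equation*}
|\E hf|\leq C\|h\|_\infty\max\big(\E|\partial^\ell f|^2\big)^{1/2},
\end{equation*}
where the maximum is over the derivatives of order $\ell$ in the variables of $J$.
\end{lem}

\begin{proof}
Freeze the entries outside $J$, and let $\E_J$ denote integration over the variables of $J$. Choose a polynomial $q$ of degree less than $\ell$ such that all derivatives of $f-q$ in these variables, of orders $0,\ldots,\ell-1$, have $\E_J$-mean zero. These conditions determine the coefficients of $q$ successively, starting from the top degree; for $\ell=0$, take $q=0$. The Poincar\'e inequality on the cube states that $\E_J\phi^2\leq C\E_J|\nabla_J\phi|^2$ whenever $\E_J\phi=0$. Applying it $\ell$ times gives
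\begin{equation*}
|\E_Jhf|^2=|\E_Jh(f-q)|^2\leq\|h\|_\infty^2\,\E_J(f-q)^2\leq C\|h\|_\infty^2\sum\E_J|\partial^\ell f|^2 ,
\end{equation*}
where the sum is over the boundedly many derivatives of order $\ell$ in the variables of $J$. Now integrate over the frozen entries and use Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro.second}]
By \eqref{defR},
\begin{equation*}
\E\Tr RA_\eta RA_{\wt\eta}=\frac1{M^2}\sum_{a_1,a_2,a_3,a_4}\ \sum_{i_1<j_1}\ \sum_{i_2<j_2}\E\,g_Bg_{\wt B}f,
\end{equation*}
where
\begin{equation*}
B=\{a_1,a_2\}\times\{i_1,j_1\},\qquad\wt B=\{a_3,a_4\}\times\{i_2,j_2\},\qquad f=(A_\eta)_{a_2a_3}(A_{\wt\eta})_{a_4a_1}.
\end{equation*}
Fix a term, and set $\ell:=2\max\{v-4,0\}\leq8$. The Leibniz rule and Lemma \ref{lem.derivative} give
\begin{equation*}
\big(\E|\partial^\ell f|^2\big)^{1/2}\prec(\eta\wt\eta)^{3/2}n^{-\ell/2}\leq(\eta\wt\eta)^{3/2}n^{4-v}.
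\end{equation*}
By Lemma \ref{lem.pair}, we may apply Lemma \ref{lem.BH} with $J=B\cup\wt B$ and $h=g_Bg_{\wt B}$. The term is therefore $\prec(\eta\wt\eta)^{3/2}n^{4-v}$. For each $v\leq8$ there are $O(n^v)$ terms, and $M^2\asymp n^4$. The claim follows.
\end{proof}

\section{First-order approximation}\label{s.approx}

In this section we prove the relative bound \eqref{form}. The matrix $L=|S-d_+|+n^{-2/3}$ is a positive definite function of $S$, and the smallest $\theta$ for which \eqref{form} holds is the random variable
\begin{equation*}
\theta:=\|L^{-1/2}RL^{-1/2}\|.
\end{equation*}

\begin{pro}\label{pro.form}
We have $\E\theta\prec n^{-1/12}$.
\end{pro}

\begin{proof}
Let $\eta_j:=2^jn^{-2/3}$ for $0\leq j\leq j_*$, where $j_*=O(\log n)$ is the first index with $\eta_{j_*}>1$. Let $P_j$ be the spectral projection of $L$ onto $[\eta_j,2\eta_j)$ if $j<j_*$, and onto $[\eta_{j_*},\infty)$ if $j=j_*$. These projections commute with $L$, and by \eqref{defA},
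\begin{equation*}
\sum_jP_j=I_p,\qquad\|L^{-1/2}P_j\|\leq\eta_j^{-1/2},\qquad P_j\leq5A_{\eta_j}.
\end{equation*}
The trace of a product of two positive semidefinite matrices is nonnegative. Hence
\begin{equation*}
\|P_jRP_l\|^2\leq\Tr RP_jRP_l\leq25\Tr RA_{\eta_j}RA_{\eta_l}.
\end{equation*}
Write $\rho:=\sqrt{\eta_j\eta_l}$. Proposition \ref{pro.second} and Lemma \ref{lem.norm} give
\begin{equation*}
\E\|P_jRP_l\|\prec\min\{\rho^{3/2},n^{-1/4}\}\leq(\rho^{3/2})^{2/3}(n^{-1/4})^{1/3}=\rho\,n^{-1/12}.
\end{equation*}
Therefore $\E\theta\leq\sum_{j,l}(\eta_j\eta_l)^{-1/2}\,\E\|P_jRP_l\|\prec(j_*+1)^2n^{-1/12}\prec n^{-1/12}$.
\end{proof}

\section{Edge universality for $K$}\label{s.edge}

It remains to pass from Proposition \ref{pro.form} to the eigenvalues.

\begin{proof}[Proof of Theorem \ref{thm.coupling}]
Set $f_\pm(x):=\beta_nx\pm\theta(|x-d_+|+n^{-2/3})$. By \eqref{decomp} and \eqref{form},
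\begin{equation*}
f_-(S)-\beta_n\mb y\mb y'\leq K-\frac13I_p\leq f_+(S).
\end{equation*}
Choose orthonormal eigenvectors $\mb u_1,\ldots,\mb u_k$ for the $k$ largest eigenvalues of $S$, as measurable functions of $S$, and put $\zeta:=\sum_{l\leq k}(\mb u_l'\mb y)^2$. On the event $\{\theta\leq\frac23\}$, both $f_+$ and $f_-$ are nondecreasing. The min-max principle, with the span of $\mb u_1,\ldots,\mb u_k$ as the test space for the lower bound, then gives
\begin{equation*}
f_-(\lambda_k(S))-\beta_n\zeta\leq\lambda_k(K)-\frac13\leq f_+(\lambda_k(S)).
\end{equation*}
For $n\geq3$ we have $\frac23\leq\beta_n\leq\frac23+\frac1n\leq1$. Thus, on the same event,
\begin{equation}\label{final}
\Big|\lambda_k(K)-\frac23\lambda_k(S)-\frac13\Big|\leq\theta\big(|\lambda_k(S)-d_+|+n^{-\frac23}\big)+\zeta+\frac{\lambda_1(S)}n .
\end{equation}

Changing the signs of any set of columns of $Y$ preserves both $S$ and the law of $Y$. Averaging over all sign changes gives $\E(\mb y\mb y'\,|\,S)=S/n$. Also $\E\lambda_1(S)\leq C$, by Theorem \ref{thm.known}(ii) and the bound $\lambda_1(S)\leq3p$. Hence $\E(\zeta+\lambda_1(S)/n)\leq C/n$.

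Choose $\omega>0$ with $\varepsilon+\delta+2\omega<\frac1{12}$. By Markov's inequality, Proposition \ref{pro.form} and Theorem \ref{thm.known}(ii), the three bounds
\begin{equation*}
\theta\leq n^{-\varepsilon-2\omega},\qquad|\lambda_k(S)-d_+|\leq n^{-\frac23+\omega},\qquad\zeta+\frac{\lambda_1(S)}n\leq n^{-\frac34}
\end{equation*}
hold together with probability $1-o(n^{-\delta})$. When they hold and $n$ is large, \eqref{final} applies, and its right side is at most $2n^{-2/3-\varepsilon-\omega}+n^{-3/4}\leq n^{-2/3-\varepsilon}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
Put $\chi_K:=\frac32n^{2/3}(\lambda_1(K)-\lambda_+)$. Theorem \ref{thm.coupling}, with $k=1$ and both exponents equal to $\frac1{25}$, gives
\begin{equation*}
\P\Big(|\chi_K-\chi_S|>\frac32n^{-\frac1{25}}\Big)\leq n^{-\frac1{25}}.
\end{equation*}
Take $0<\varepsilon<\min\{\varepsilon_0,\frac1{25}\}$ and $0<\delta<\min\{\delta_0,\frac1{25}\}$. For large $n$, simultaneously for all $s\in\mathbb R$,
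\begin{align*}
\P(\chi_K\leq s-n^{-\varepsilon})&\leq\P(\chi_S\leq s-n^{-\varepsilon_0})+n^{-\frac1{25}},\\
\P(\chi_S\leq s+n^{-\varepsilon_0})&\leq\P(\chi_K\leq s+n^{-\varepsilon})+n^{-\frac1{25}}.
\end{align*}
Inserting these inequalities into Theorem \ref{thm.known}(iii) completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.TW}]
By Johnstone's theorem \cite{Johnstone}, $c_n^{1/6}d_+^{-2/3}\chi_Q$ converges in distribution to $\mathrm{TW}_1$. The prefactor has a positive limit and $\mathrm{TW}_1$ has a continuous distribution function. Theorem \ref{thm.main} therefore gives the same limit for $c_n^{1/6}d_+^{-2/3}\chi_K$.
\end{proof}

\end{document}
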